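# The Competitive Exponent of Naïve Oblivious Routing to a Single Target

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study oblivious routing to a single target in an undirected network where a link $e$ costs $r_e\cdot\mathrm{load}(e)^p$. In the *naïve* algorithm, every source uses the flow that would be best if it were alone. Harsha, Hayes, Narayanan, Räcke and Radhakrishnan proved that this algorithm is $O(\log n)$-competitive for $p=2$, and asked whether a logarithmic bound holds for every $\ell_p$-norm.

We show that it does not, and we determine the exponent of the competitive ratio. For every fixed $1<p<\infty$, the worst-case ratio on $n$ nodes is $n^{\gamma_p+o(1)}$, where
$$\gamma_p=\frac{p(p-1)M_p^2}{1+pM_p^2},\qquad M_p=\max_{0\le x\le1}\frac{|x-x^{p-1}|}{1+x^p}.$$
This exponent is positive unless $p=2$. It equals $2-\sqrt3$ for quadratic latencies and $1$ for cubic latencies. The upper bound comes from a substitute for the superposition principle that holds in every network of power-law resistors.

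For congestion, we show that the ratio can be $\Omega(n)$ however ties between optimal flows are broken, if exponentially large capacities are allowed. With unit capacities it can be $n^{\Omega(1)}$ when ties are broken by letting $p\to\infty$.

## 1 Introduction

An oblivious routing scheme commits to a flow for each request before it sees the rest of the traffic. In undirected networks this commitment is cheap: there are schemes within a factor $O(\log n)$ of optimal for congestion [18], and for any $\ell_p$-norm of the link loads [8]. In these schemes, however, the flows of all sources are chosen together, by one global optimization.

Harsha et al. [13] asked what happens without any such coordination. In their *naïve* algorithm each source minimizes the cost of its own traffic and disregards everybody else. This is optimal when latencies are constant. Their main theorem says that it is $O(\log n)$-competitive for average latency when latencies are proportional to loads and all traffic has one target. They closed by asking which cost-measures the algorithm suits. Specifically, they recorded the conjecture that it is $O(\log n)$-competitive for single-target congestion, and asked whether this bound holds for all $\ell_p$-norms.

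We answer the $\ell_p$ question. Let a link with load $x$ have latency $r_ex^{p-1}$, so that the total latency is $\sum_e r_e\,\mathrm{load}(e)^p$. We state ratios for this cost; ratios for the norm are their $p$-th roots.

**Main Theorem.** *Fix $1<p<\infty$. The worst-case competitive ratio of the naïve algorithm over undirected single-target networks with $n$ nodes is $n^{\gamma_p+o(1)}$, with $\gamma_p$ as in the abstract. Over instances with $k$ sources it is $k^{\gamma_p+o(1)}$.*

Some values are as follows.

| latency | $p$ | $M_p^2$ | competitive ratio |
|---|---|---|---|
| $x^{1/3}$ | $4/3$ | $1/8$ | $n^{1/21+o(1)}$ |
| $x$ | $2$ | $0$ | $\Theta(\log n)$, by [13] |
| $x^2$ | $3$ | $(2-\sqrt3)/(3\sqrt3)$ | $n^{2-\sqrt3+o(1)}$ |
| $x^3$ | $4$ | $1/8$ | $n^{1+o(1)}$ |

Thus $p=1$ and $p=2$ are the only finite exponents for which the ratio is subpolynomial. The lower bound holds on networks of bounded treewidth. In terms of $k$ it also holds on simple graphs with unit resistances, where the ratio is still $n^{\Omega(1)}$.

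**Proof Techniques.** As in [13], we regard optimal flows as currents. Ohm's law is now nonlinear: a potential drop $z$ drives a current proportional to $\varphi(z)=\mathrm{sgn}(z)|z|^{1/(p-1)}$. Currents therefore cannot be superposed, and superposition is the starting point of the analysis in [13].

Both of our bounds come from one effect. For $p\neq2$, a random potential drop $Z$ can have positive mean while the current $\varphi(Z)$ has negative mean. We show that $M_p^2$ measures exactly how strong this effect can be.

For the upper bound we combine the potentials $u_i$ of the sources into $(\sum_iu_i^\rho)^{1/\rho}$. Once $\rho$ exceeds a threshold determined by $M_p$, this function has energy at most a constant times the optimal cost. The threshold is sharp for $p\ne2$. For $p=2$ it equals $1$, which corresponds to ordinary superposition.

For the lower bound we use the same effect as a ratchet. In a layered network, the potential of a source can drift upwards from layer to layer while its current still runs forwards. This lets us steer the currents of many sources onto one edge with as little loss as the upper bound permits.

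### 1.1 Related Work.

The $O(\log n)$ bounds above are due to Räcke [18] and to Englert and Räcke [8]. Bhaskara and Vijayaraghavan [2] made the latter constructive. Goranci, Henzinger, Räcke and Sricharan [10] recently showed that, for each $p$, electrical routing with suitably chosen resistances achieves the same guarantee. Electrical routing on expanders is analyzed for all $\ell_p$-norms in [15, 14, 9]. These schemes use trees or linear electrical flows, and they do not bound the cost of individually $\ell_p$-optimal flows.

For $p=2$, the localization theorem of Schild, Rao and Srivastava [19], sharpened by Gurel-Gurevich, Nachmias and Sachdeva [11], shows that the naïve algorithm has polylogarithmic ratio even with many targets (see [10, Lemmas 3 and 6]). Together with our lower bound, this shows that in the multi-commodity setting, too, the ratio for finite $p$ is polylogarithmic exactly when $p\in\{1,2\}$.

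Some of our ingredients have precedents in analysis. Wolff [20] amplified the failure of $p$-harmonic functions to preserve averages across many scales (see also [16]), and our lower bound is in that spirit. A different superposition principle, for fundamental solutions in Euclidean space, is due to Crandall and Zhang [6] (see also [3]). The constant $M_p$ is known from the study of the numerical index of two-dimensional real $\ell_p$ [17, 4]. For $p=2$, our upper bound reduces to the familiar strong convexity of the squared $\ell_{1+s}$-norm [1]. The last step of our lower bound is a one-variable local-to-global argument of the kind used by Einsiedler, Mouat and Tuncel [7].

## 2 Definitions, problem statement, results.

Fix $1<p<\infty$, and put
$$q=\frac p{p-1},\qquad \varphi(z)=\mathrm{sgn}(z)|z|^{q-1}.$$
A network is a finite connected undirected multigraph $G=(V,E)$ with resistances $r_e>0$. The *conductance* of $e$ is $c_e=r_e^{-(q-1)}$. Edges are oriented arbitrarily, so that flows are real vectors indexed by $E$.

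**Problem statement:** An instance consists of a network, a target $t$, and a set $S\subseteq V\setminus\{t\}$ of $k$ sources with demands $D_i>0$. A solution gives each $i\in S$ a flow $f_i$ of value $D_i$ from $i$ to $t$. Its cost is
$$\sum_e r_e\Big(\sum_{i\in S}|f_i[e]|\Big)^p .$$
We write $\mathrm{OPT}$ for the minimum cost.

**Definition 2.1. (Current, outflow, energy)** *For $u:V\to\mathbb R$ and $e=(v,w)$, let $\nabla u[e]=u(v)-u(w)$. The current of $u$ on $e$ is $c_e\varphi(\nabla u[e])$. The net outflow of $u$ at $v$ and the energy of $u$ are*
$$\mathcal Lu(v)=\sum_{e=\{v,w\}}c_e\varphi(u(v)-u(w)),\qquad \mathcal E(u)=\sum_ec_e|\nabla u[e]|^q .$$

The current of $u$ has cost $\mathcal E(u)$. Summation by parts gives, for every $g:V\to\mathbb R$,
$$\sum_ec_e\varphi(\nabla u[e])\,\nabla g[e]=\sum_v\mathcal Lu(v)\,g(v).\tag{2.1}$$

**Nature of the optimal solution:** We use two standard facts.

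**Fact 2.2. (Thomson's principle)** *The cheapest single-commodity flow that carries all demands to $t$ is unique. It is the current of a potential $U$ with $U(t)=0$, and $\mathrm{OPT}=\mathcal E(U)$.*

Uniqueness follows from strict convexity, and $U$ comes from the Lagrange multipliers. No solution is cheaper than the sum of its flows. Conversely, a current is acyclic, so it splits into flows from the sources without cancellation.

**Fact 2.3. (Comparison principle)** *If $g(t)=u(t)$ and $\mathcal Lg\le\mathcal Lu$ on $V\setminus\{t\}$, then $g\le u$.*

Indeed, suppose that the set $\{g>u\}$ is nonempty. On each edge leaving it, $g$ has a strictly larger outward current than $u$. So $\mathcal Lg-\mathcal Lu$ has positive sum over this set, a contradiction.

**The naïve algorithm:** Source $i$ uses the cheapest flow $f_i$ of value $D_i$ from $i$ to $t$. This is $D_i$ times the cheapest unit flow, so the algorithm is oblivious. We write $\mathrm{NAIVE}$ for its cost. By Facts 2.2 and 2.3, $f_i$ is the current of a potential $u_i\geq0$ with $u_i(t)=0$.

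By (2.1), the cost of $f_i$ is $D_iu_i(i)$. This is at most the cost of the $i$-th flow of an optimal solution, taken alone. Since $x^p$ is superadditive,
$$\sum_iD_iu_i(i)\le\mathrm{OPT}.\tag{2.2}$$
Also, (2.1) for $U$ and Hölder's inequality give
$$\sum_iD_i\,g(i)\le\mathrm{OPT}^{1/p}\,\mathcal E(g)^{1/q}\qquad\text{whenever }g(t)=0.\tag{2.3}$$

**Results:** The substitution $x\mapsto x^{p-1}$ shows that $M_p=M_q$. The substitution $x\mapsto1/x$ shows that the maximum defining $M_p$ may be taken over all $x\ge0$. Put
$$\kappa=M_p^2,\qquad \sigma=q-1+q\kappa,\qquad \rho_*=q-\frac1{1+\kappa}.$$
Then $\kappa>0$ exactly when $p\ne2$. Since $\sigma=(q-1)(1+p\kappa)=(1+\kappa)\rho_*$, we have
$$\gamma_p=p-1-\frac1\sigma=p-\frac q{\rho_*}.\tag{2.4}$$
The Main Theorem follows from the next two theorems. (For $p=2$ the required lower bound is trivial, and a network can always be padded with pendant nodes.)

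**Theorem 2.4.** *Every instance with at most $k$ sources, $k\ge3$, satisfies*
$$\mathrm{NAIVE}\le O_p\big(k^{\gamma_p}(\log k)^{p-\gamma_p}\big)\cdot\mathrm{OPT}.$$

**Theorem 2.5.** *Let $p\ne2$ and $\varepsilon>0$. For every $k\geq 2$ there is an instance with at most $k$ sources, $O(k)$ nodes and treewidth $O(1)$ such that $\mathrm{NAIVE}=\Omega(k^{\gamma_p-\varepsilon})\cdot\mathrm{OPT}$. The same ratio is attained with at most $k$ sources on a simple graph with unit resistances and $k^{O(1)}$ nodes. The implied constants depend only on $p$ and $\varepsilon$.*

The proofs also give the following statement about $W_\rho=(\sum_iu_i^\rho)^{1/\rho}$.

**Theorem 2.6. (Nonlinear superposition)** *If $\rho_*<\rho\le q$, then every instance satisfies*
$$\mathcal E(W_\rho)\le\big((1+\kappa)(\rho-\rho_*)\big)^{-q/\rho}\,\mathcal E(U).$$
*If $p\neq2$ and $0<\rho<\rho_*$, then $\mathcal E(W_\rho)/\mathcal E(U)$ is unbounded over instances.*

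Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats congestion.

## 3 Naïve can only get so bad

Without superposition, we have no formula for $\mathrm{OPT}$ in terms of the flows $f_i$. Instead, we apply (2.1) to each $u_i$ with a test function that depends on all the potentials.

Fix $\rho\in(\rho_*,q]$, write $W=W_\rho$, and put
$$s=\rho-q+1\in(0,1],\qquad\delta=s-(1-s)\kappa=(1+\kappa)(\rho-\rho_*)\in(0,1].$$

**Lemma 3.1.** *Let $\Psi=\sum_iD_i\,u_i(i)^s\,W(i)^{1-s}$. Then*
$$\mathcal E(W)\le\Psi/\delta\qquad\text{and}\qquad\mathrm{NAIVE}\le k^{p-q/\rho}\,\Psi/\delta .$$

We first derive the upper bounds from the lemma. Let $X=\mathcal E(W)/\mathrm{OPT}$. By Hölder's inequality, (2.2) and (2.3),
$$\Psi\le\Big(\sum_iD_iu_i(i)\Big)^s\Big(\sum_iD_iW(i)\Big)^{1-s}\le X^{(1-s)/q}\,\mathrm{OPT}.\tag{3.1}$$
The lemma now gives $\delta X\le X^{(1-s)/q}$, that is, $X\le\delta^{-q/\rho}$. This is the first half of Theorem 2.6. Substituting it into (3.1) and using the lemma again, we get
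$$\mathrm{NAIVE}\le\delta^{-q/\rho}\,k^{p-q/\rho}\,\mathrm{OPT}.$$
Choose $\rho$ so that $\delta=1/\ln k$. Then $0\le q/\rho_*-q/\rho\le q/(\rho_*^2\ln k)$, and Theorem 2.4 follows from (2.4).

The lemma rests on an inequality that we will use again for the lower bound.

**Proposition 3.2.**

*(a) Every real random variable $Z$ with finitely many values satisfies*
$$\mathbb E[Z]\cdot\mathbb E[\varphi(Z)]\ge-\kappa\,\mathbb E|Z|^q .$$

*(b) If $p\ne2$, there is a two-valued random variable $Z_0$ with $\mathbb E Z_0=\kappa$ and $-\mathbb E\varphi(Z_0)=\mathbb E|Z_0|^q>0$.*

**Proof of Lemma 3.1.** For $x\in(0,\infty)^S$ let
$$N(x)=\Big(\sum_ix_i^\rho\Big)^{1/\rho},\qquad\psi_i(x)=x_i^s\,N(x)^{1-s}.$$
Given a direction $b\in\mathbb R^S$, let $Z$ take the value $z_i=b_i/x_i$ with probability $\pi_i=(x_i/N)^\rho$, and put $Q(x,b)=N^q\,\mathbb E|Z|^q$. We claim that
$$\sum_i\varphi(b_i)\,\partial_b\psi_i\ge\delta Q,\tag{3.2}$$
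$$|\partial_bN|^q\le Q,\tag{3.3}$$
$$\Big(\sum_i|b_i|^{q-1}\Big)^p\le k^{p-q/\rho}\,Q.\tag{3.4}$$

Differentiating gives $\partial_bN=N\,\mathbb EZ$, so (3.3) is Jensen's inequality.

Next, $\partial_b\psi_i=\psi_i\,(sz_i+(1-s)\mathbb EZ)$. Since $\rho=q-1+s$, we also have $\varphi(b_i)\psi_i=N^q\pi_i\varphi(z_i)$. Hence
$$\sum_i\varphi(b_i)\,\partial_b\psi_i=N^q\Big(s\,\mathbb E|Z|^q+(1-s)\,\mathbb E[Z]\,\mathbb E[\varphi(Z)]\Big),\tag{3.5}$$
and Proposition 3.2(a) gives (3.2).

For (3.4), let $\eta=(q-1)(q/\rho-1)$, which lies in $[0,1]$. Then $|b_i|^{q-1}=N^{q-1}(\pi_i|z_i|^q)^{1/p}\,\pi_i^{\eta/q}$. By Hölder's inequality and concavity,
$$\Big(\sum_i|b_i|^{q-1}\Big)^p\le Q\Big(\sum_i\pi_i^\eta\Big)^{p-1}\le Q\,k^{(1-\eta)(p-1)}=Q\,k^{p-q/\rho}.$$

We now integrate along the edges. For $\epsilon>0$, map each node $v$ to the point $x(v)=(u_i(v)+\epsilon)_{i\in S}$. For $e=(v,w)$, take $b=x(v)-x(w)$, so that $f_i[e]=c_e\varphi(b_i)$. Let $Q_e$ be the average of $Q(\cdot,b)$ over the segment from $x(w)$ to $x(v)$. By (3.2) and (2.1),
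$$\delta\sum_ec_eQ_e\le\sum_i\sum_ef_i[e]\,\nabla(\psi_i\circ x)[e]=\sum_iD_i\big(\psi_i(x(i))-\psi_i(x(t))\big).$$
By (3.3) and Jensen's inequality, $\mathcal E(N\circ x)\le\sum_ec_eQ_e$. By (3.4),
$$\mathrm{NAIVE}=\sum_ec_e\Big(\sum_i|\nabla u_i[e]|^{q-1}\Big)^p\le k^{p-q/\rho}\sum_ec_eQ_e.$$
Combining these bounds and letting $\epsilon\to0$ proves the lemma. □

**Proof of Proposition 3.2.** Let $\chi(z)=\mathrm{sgn}(z)|z|^{q/2}$. We claim that for all real $z,w$,
$$z\varphi(w)+w\varphi(z)+\kappa(|z|^q+|w|^q)\ge2(1+\kappa)\chi(z)\chi(w).\tag{3.6}$$
If $zw\ge0$, this follows from two applications of the AM–GM inequality, and equality holds when $z=w$. Otherwise we may assume by symmetry and homogeneity that $z=1$ and $w=-x^2$ with $x>0$. The left side minus the right side is then
$$\kappa(1+x^q)^2-(x-x^{q-1})^2,$$
which is nonnegative because $\kappa=M_q^2$.

Applying (3.6) to two independent copies of $Z$ gives
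$$\mathbb E[Z]\,\mathbb E[\varphi(Z)]+\kappa\,\mathbb E|Z|^q\ge(1+\kappa)\big(\mathbb E\chi(Z)\big)^2\ge0 .$$
This proves (a).

For (b), let $x$ attain the maximum defining $M_q$. Let $Z$ take the values $1$ and $-x^2$, with probabilities chosen so that $\mathbb E\chi(Z)=0$. Then both inequalities in the last display are equalities. As $\kappa>0$, the means of $Z$ and $\varphi(Z)$ are nonzero. Multiply $Z$ by a nonzero real number so that $-\mathbb E\varphi(Z)=\mathbb E|Z|^q$. Equality in (a) is preserved, and it now reads $\mathbb EZ=\kappa$. □

*Remark.* For $p=2$, the right side of (3.5) is at least $(\partial_bN)^2$. Then $\mathcal E(W)\le\Psi$, so (3.1) gives $\Psi\le\mathrm{OPT}$, and $\mathrm{NAIVE}\le s^{-1}k^{2s}\,\mathrm{OPT}$. Taking $s=1/\ln k$ recovers the $O(\log k)$ bound of [13].

## 4 Naïve really does get that bad

In this section $p\neq2$. By the comparison principle, we need not compute the naïve flows. It is enough to construct functions that lie below their potentials. We do this with one gadget, used repeatedly.

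**Definition 4.1. (Funnel)** *Let $d\geq 2$ and $a,\theta>0$. A $(d,a,\theta)$-funnel is a network with distinct input nodes $1,\dots,d$, a further output node $o$, and nonnegative functions $g_1,\dots,g_d$ on its nodes, such that for every $j$:*

- *$g_j(j)=1$, $g_j(o)=a$, and $g_j$ vanishes at the other inputs;*
- *$\mathcal Lg_j(j)\le1$, $\mathcal Lg_j(o)\le-\theta$, and $\mathcal Lg_j\le0$ at all other nodes.*

The product $aθ$ is the power that a funnel is guaranteed to pass from any one input to its output. We will use several times that a nonnegative function $g$ has $\mathcal Lg\le0$ wherever it vanishes.

**Lemma 4.2.** *For every $\varepsilon>0$ there is a $(d,a,\theta)$-funnel with $a\theta\ge d^{-1/\sigma-\varepsilon}$.*

The construction occupies most of the section, so we first show how the lemma is used.

**Proof of Theorem 2.5.** Fix such a funnel, and let $\lambda=\theta/a^{q-1}$. It suffices to treat $k=d^H$. Take the nodes of a complete $d$-ary tree of height $H$. Join each node of height $\ell+1$ to its children by a copy of the funnel, with the children as inputs and all conductances multiplied by $\lambda^\ell$. Add a target $t$. Join it to each leaf with conductance $1$ and to the root with conductance $\lambda^H$. Every leaf has demand $2$.

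The network has $O(k)$ nodes and bounded treewidth. Routing each demand on its direct edge shows that $\mathrm{OPT}\le2^pk$.

Fix a leaf $i$, and define a function $g$ as follows. If the path from $i$ to the root enters a funnel through input $j$, at height $\ell$, put $g=a^\ell g_j$ on that funnel. Put $g=0$ elsewhere. These definitions agree on shared nodes.

In the funnel entered at height $\ell$, the currents of $g$ are $\theta^\ell$ times those of $g_j$. So the ancestor of $i$ at height $\ell\geq1$ receives at least $\theta^\ell$ from below and sends at most $\theta^\ell$ onwards. This includes the root, whose edge to $t$ carries exactly $\theta^H$. Thus $\mathcal Lg(i)\le2$, and $\mathcal Lg\le0$ elsewhere. By Fact 2.3,
$$u_i(\text{root})\ge a^H\qquad\text{for every leaf }i.\tag{4.1}$$
The edge from the root to $t$ therefore costs the naïve algorithm at least $\lambda^H(k\,a^{H(q-1)})^p=k^p(a\theta)^H$. By (2.4),
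$$\mathrm{NAIVE}/\mathrm{OPT}\ge2^{-p}\,k^{p-1-1/\sigma-\varepsilon}=2^{-p}\,k^{\gamma_p-\varepsilon}.$$

It remains to remove the weights. All conductances are within a factor $k^{O(1)}$ of each other. Scale them so that the smallest is $1/\eta$, where $\eta=k^{-C}$ for a large constant $C$. Scaling changes neither the flows nor the ratio. Let $\|f\|=(\sum_er_e|f[e]|^p)^{1/p}$ for the scaled network.

Now round all conductances up to integers. This changes the norm of any vector by a factor of at most $1+\eta$. The new naïve flow $f_i'$ therefore satisfies $\|f_i'\|\le(1+\eta)\|f_i\|$, while $\|(f_i+f_i')/2\|\ge\|f_i\|$. Clarkson's inequalities [5] imply that, with $m=\max(p,q)$,
$$\|(f+f')/2\|^m+\|(f-f')/2\|^m\le\max(\|f\|,\|f'\|)^m .$$
Hence $\|f_i-f'_i\|=O(\eta^{1/m})\,\mathrm{OPT}^{1/p}$. The load vector moves by $O(k\eta^{1/m})\,\mathrm{OPT}^{1/p}$ in norm, so for large $C$ the ratio changes by at most a constant factor.

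Finally, replace each edge of conductance $c$ by $c$ disjoint paths of two unit edges. Optimal flows split evenly among these paths, so both costs are exactly doubled. The resulting graph is simple and has $k^{O(1)}$ nodes. □

In the weighted network, (4.1) also gives
$$\mathcal E(W_\rho)\ge k^{q/\rho}(a\theta)^H\ge2^{-p}\,k^{q/\rho-q/\rho_*-\varepsilon}\,\mathrm{OPT}.$$
For $\rho<\rho_*$ and small $\varepsilon$, this proves the second half of Theorem 2.6.

**Proof of Lemma 4.2.** We need two propositions. The first builds a funnel from a sequence of vectors. Its hypothesis says that, in each layer, the coordinates above any threshold receive at least as much current as they send on.

**Proposition 4.3.** *Let $d\geq 2$ and $x_0,\dots,x_m\in[0,\infty)^d$, where $x_0=(\Lambda,0,\dots,0)$ and $x_m=(b,\dots,b)$ with $\Lambda,b>0$. Let $w_0,\dots,w_{m-1}>0$, and put $J_\tau(l)=w_\tau\varphi(x_\tau(l)-x_{\tau+1}(l))$. Suppose that*
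$$\sum_{l:\,x_\tau(l)\ge X}\big(J_{\tau-1}(l)-J_\tau(l)\big)\ge0\qquad\text{for all }0<\tau<m\text{ and }X>0.\tag{4.2}$$
*Suppose also that $J_{\rm first}=J_0(1)$ and $J_{\rm last}=\sum_lJ_{m-1}(l)$ are positive. Then there is a $(d,\ b/\Lambda,\ J_{\rm last}/J_{\rm first})$-funnel.*

We will think of the coordinates as a growing population of particles. In each step the population grows by a factor $\nu$, potentials shrink by a factor $A$, and total currents shrink by a factor $B$. Fix $0<\mu<\sigma^2$ with $\sigma/\mu<1/\sigma+\varepsilon$, and put
$$\alpha=(q-1)(1+\kappa),\qquad A=e^{-\alpha h},\qquad B=e^{-\kappa h},\qquad\nu=e^{\mu h},$$
where $h>0$ will be small. Since $\alpha+\kappa=\sigma$, we have $AB=\nu^{-\sigma/\mu}$.

Given $\omega\in(0,1)$, a *trajectory* is an eventually constant sequence $\xi=(\xi_0,\xi_1,\dots)$ with $\xi_0=0$ and $\xi_i\in\{1,\omega,\omega^2,\dots\}$ for $i\ge1$. A *population* is a finite set of trajectories with weights $m_\xi>0$. For a population and $X>0$, define
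$$I_i(\xi)=\nu^{-i}\varphi(\xi_i-A\xi_{i+1}),$$
$$\mathrm{in}(X)=\sum_\xi m_\xi\sum_{i:\,\xi_{i+1}\ge X}I_i(\xi),\qquad \mathrm{out}(X)=\sum_\xi m_\xi\sum_{i:\,\xi_i\ge X}I_i(\xi).$$
The series converge absolutely, and both functions vanish for $X>1$.

**Proposition 4.4.** *There are $h>0$, $\omega\in(0,1)$ and a population such that $\mathrm{in}(X)>B\cdot\mathrm{out}(X)$ for all $0<X\le1$.*

Assume both propositions, and fix such a population. The sign of $I_i(\xi)$ is that of $\xi_i-A\xi_{i+1}$. Comparing term by term, we get $\mathrm{out}(X)\ge\mathrm{in}(X/A)$, and hence $\mathrm{out}(X)\ge B\cdot\mathrm{out}(X/A)$. Iterating until the argument exceeds $1$ shows that $\mathrm{out}(X)\ge0$. Therefore
$$\mathrm{in}(X)>0\qquad\text{for }0<X\le1.\tag{4.3}$$

*The particles.* For each $\xi$, create particles of type $\xi$ so that exactly $\lfloor m_\xi\nu^\tau\rfloor$ are born at times at most $\tau$, for every $\tau\in\mathbb Z$. A particle $l$ of type $\xi$ born at time $\tau'$ has position $y_\tau(l)=0$ for $\tau<\tau'$, and $y_\tau(l)=\xi_{\tau-\tau'+1}$ for $\tau\ge\tau'$. Put $x_\tau=A^\tau y_\tau$ and $w_\tau=(B/(\nu A^{q-1}))^\tau$. Then
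$$J_\tau(l)=(B/\nu)^\tau\,\varphi\big(y_\tau(l)-Ay_{\tau+1}(l)\big).$$

Between times $\tau$ and $\tau+1$, the number of particles of type $\xi$ that pass from index $i$ to index $i+1$ is $\lfloor m_\xi\nu^{\tau+1-i}\rfloor-\lfloor m_\xi\nu^{\tau-i}\rfloor$. Divided by $\nu^\tau$, this number is at most $m_\xi\nu^{1-i}$ and tends to $(\nu-1)m_\xi\nu^{-i}$ as $\tau\to\infty$. By dominated convergence,
$$B^{-(\tau-1)}\!\!\sum_{l:\,y_\tau(l)\ge X}\!\!J_{\tau-1}(l)\to(\nu-1)\,\mathrm{in}(X),\qquad B^{-\tau}\!\!\sum_{l:\,y_\tau(l)\ge X}\!\!J_\tau(l)\to(\nu-1)\,\mathrm{out}(X).$$
Only finitely many positions occur, so only finitely many thresholds matter. By Proposition 4.4 and (4.3), there are $\tau_0$ and $c_0>0$ such that every $\tau>\tau_0$ satisfies the inequality in (4.2), and also
$$\sum_{l:\,y_\tau(l)\ge X}J_{\tau-1}(l)\ge c_0B^\tau\qquad\text{for }0<X\le1.\tag{4.4}$$
We take $\tau_0$ large enough that some particle has been born by then.

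Let $T>\tau_0$ be large, and keep as coordinates the $d=\Theta(\nu^T)$ particles born by time $T$. We extend the sequence $x_{\tau_0},\dots,x_T$ by one vector at each end.

*The first step.* Give the number $1$ to a particle whose position at time $\tau_0$ is largest. Prepend the vector $(\Lambda,0,\dots,0)$, with weight $1$ for the new step. Every nonempty sum in (4.2) at time $\tau_0$ contains the term $J_{\rm first}=\varphi(\Lambda-x_{\tau_0}(1))$. Its other terms depend on neither $\Lambda$ nor $T$. So a large $\Lambda$, independent of $T$, makes (4.2) hold at time $\tau_0$ and makes $J_{\rm first}$ positive.

*The last step.* Let $y_{\min}$ be the smallest positive position in the population. Append the constant vector with entries $b=A^Ty_{\min}/2$, and give this step the weight $c_0B^T/(dA^{T(q-1)})$. Each particle then carries a current between $(y_{\min}/2)^{q-1}c_0B^T/d$ and $c_0B^T/d$. By (4.4), condition (4.2) holds at time $T$. Moreover $J_{\rm last}=\Omega(B^T)$.

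Proposition 4.3 now gives a funnel with
$$a\theta=\Omega\big((AB)^T\big)=\Omega\big(d^{-\sigma/\mu}\big),$$
with constants independent of $T$. For large $T$ this is at least $d^{-1/\sigma-\varepsilon}$. The lemma is thus reduced to the two propositions. □

**Proof of Proposition 4.3.** The nodes are the pairs $(\tau,y)$ in which $y$ is a rearrangement of $x_\tau$. For each permutation $\pi$ of $\{1,\dots,d\}$ and each $\tau<m$, add an edge of conductance $w_\tau/(d-1)!$ between $(\tau,x_\tau\circ\pi)$ and $(\tau+1,x_{\tau+1}\circ\pi)$. The $d$ nodes of layer $0$ are the inputs, and the single node of layer $m$ is the output. Every node has a path to the output. Put $g_j(\tau,y)=y(j)$.

Fix $j$. For each $l$, exactly $(d-1)!$ permutations have $\pi(j)=l$. Between layers $\tau$ and $\tau+1$, their edges together carry the current $J_\tau(l)$ of $g_j$. In particular, $\mathcal Lg_j$ equals $J_{\rm first}$ at input $j$ and $-J_{\rm last}$ at the output.

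Now consider a layer $0<\tau<m$. Let $X_1>\dots>X_z$ be the distinct positive entries of $x_\tau$, and let $V_i$ be the set of nodes of this layer with $g_j=X_i$. The net inflow $F_i$ of $g_j$ into $V_1\cup\dots\cup V_i$ is the sum in (4.2) for $X=X_i$. So it is nonnegative and independent of $j$.

For each $i<z$ with $F_i>0$, join two nodes of the layer whenever they differ by exchanging an entry $X_i$ with an entry $X_{i+1}$. Such an edge carries current of $g_j$ exactly when $j$ is one of the exchanged coordinates, and this current runs from $V_i$ to $V_{i+1}$. Give these edges a common conductance for which their total current is $F_i$. By symmetry, the same conductance works for all $j$.

The net inflow into $V_i$ is now $0$ for $i<z$, and $F_z\ge0$ for $i=z$. The coordinate permutations that fix $j$ preserve both the network and $g_j$, and they act transitively on each $V_i$. So $\mathcal Lg_j$ is constant on $V_i$, and hence nonpositive there. It is also nonpositive wherever $g_j=0$.

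Dividing the functions by $\Lambda$ and multiplying the conductances by $\Lambda^{q-1}/J_{\rm first}$ gives the required funnel. □

**Proof of Proposition 4.4.** Let $y$ be a variable, and write $\langle\omega^j\rangle=y^j$ and $\langle0\rangle=0$. Associate with each population the polynomial
$$P(y)=\sum_\xi m_\xi\sum_{i\ge0}I_i(\xi)\big(\langle\xi_{i+1}\rangle-B\langle\xi_i\rangle\big).\tag{4.5}$$
The coefficients of $y^0,\dots,y^j$ add up to $\mathrm{in}(\omega^j)-B\cdot\mathrm{out}(\omega^j)$. So we need a population for which all partial sums of the coefficients are positive.

Let $\mathcal P$ be the set of polynomials of populations. Multiplying all trajectories by $\omega$ multiplies $P$ by $\omega^{q-1}y$. Hence $\mathcal P$ is closed under addition, and under multiplication by nonzero polynomials with nonnegative coefficients. We first find, for each $y\in[0,1]$, a member of $\mathcal P$ that is positive at $y$. Then we combine these members.

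*Step 1: choosing the increments.* We claim that for each $s\ge0$ there is a random variable $Y$, with finitely many rational values, such that
$$(q-1+s)\,\mathbb EY>\mu\qquad\text{and}\qquad\mathbb E\big[\varphi(\alpha-Y)(sY+\kappa)\big]>0.\tag{4.6}$$
Try $Y=\alpha+\beta Z_0$, with $\beta>0$ and $Z_0$ from Proposition 3.2(b). The two left sides become
$$(q-1+s)(\alpha+\beta\kappa)\qquad\text{and}\qquad\beta^{q-1}\,\mathbb E|Z_0|^q\cdot(s\alpha+\kappa-s\beta).$$
For $s=0$, any large $\beta$ works. For $s>0$, the second expression is positive when $\beta<\alpha+\kappa/s$. As $\beta$ approaches this limit, the first expression tends to
$$(q-1+s)\Big((q-1)(1+\kappa)^2+\frac{\kappa^2}s\Big)\ \ge\ \big((q-1)(1+\kappa)+\kappa\big)^2=\sigma^2>\mu,$$
by the Cauchy–Schwarz inequality. So some $\beta$ satisfies (4.6), and a small perturbation makes the values of $Y$ rational.

*Step 2: choosing $h$ and $\omega$.* We next find one $h>0$ and finitely many variables $Y$ such that, for every $s\ge0$, one of them satisfies
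$$\mathbb E\,R^{q-1+s}\ge\nu\quad\text{and}\quad\mathbb E\big[\varphi(1-AR)(R^s-B)\big]>0,\qquad\text{where }R=e^{hY}.\tag{4.7}$$
Fix a rational $\zeta\in(0,\alpha)$. For $s\ge\mu/\zeta$, the constant $Y=\zeta$ works for every $h$.

The conditions (4.6) are open in $s$. So $[0,\mu/\zeta]$ is covered by finitely many compact intervals, on each of which a single $Y$ satisfies (4.6). As $h\to0$, uniformly on such an interval,
$$\frac{\mathbb ER^{q-1+s}-\nu}h\to(q-1+s)\mathbb EY-\mu,\qquad\frac{\mathbb E[\varphi(1-AR)(R^s-B)]}{h^q}\to\mathbb E[\varphi(\alpha-Y)(sY+\kappa)].$$
Thus every sufficiently small $h$ works. Fix one, and let $\omega=e^{-h/n_0}$, where $n_0$ is a common denominator of $\zeta$ and all values of the chosen variables. Every $R$ then takes values in the integer powers of $\omega$.

*Step 3: positivity at one point.* Let $y=\omega^s$ with $s\ge0$, so that $\langle x\rangle=x^s$ for every positive position $x$. Take independent copies $R_1,\dots,R_L$ of a variable satisfying (4.7). Put $\xi_{i+1}=\xi_iR_i$ for $1\le i\le L$, and keep $\xi$ constant afterwards. Here $\xi_1$ is a fixed power of $\omega$, so small that no value exceeds $1$. Weight these trajectories by their probabilities.

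Divide (4.5) by $\xi_1^{q-1+s}$. The term $i=0$ is then $-A^{q-1}$. For $1\le i\le L$, the $i$-th term is
$$\nu^{-i}\big(\mathbb ER^{q-1+s}\big)^{i-1}\,\mathbb E\big[\varphi(1-AR)(R^s-B)\big].$$
By (4.7), this is at least a positive constant independent of $i$ and $L$. The later terms are positive because $A,B<1$. So $P(y)>0$ for large $L$.

For $y=0$, use the single trajectory $(0,e^{-h\zeta},1,1,\dots)$ with weight $1$. It has $P(0)=I_1+(1-B)\sum_{i\ge2}I_i$, which is positive because $\zeta<\alpha$.

*Step 4: combining the populations.* By compactness, there are finitely many $P_i\in\mathcal P$ such that at each point of $[0,1]$ one of them is positive. Then $\sum_i\max(P_i,0)\,P_i>0$ on $[0,1]$. Approximate $\sqrt{\max(P_i,0)}$ uniformly on $[0,1]$ by a polynomial, square it, and add a small positive constant. This gives polynomials $K_i$, positive on all of $\mathbb R$, such that $P=\sum_iK_iP_i$ is positive on $[0,1]$.

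For large $n_1$, the polynomial $\tilde P=P-(1-y)y^{n_1}$ is positive on $[0,\infty)$. Indeed, the subtracted term tends to $0$ uniformly on $[0,1]$. On some interval $[1,1+\eta]$ we still have $P>0$, and beyond that interval $(y-1)y^{n_1}$ dominates $P$.

We now use Pólya's theorem [12, §2.24] in its one-variable form: *if a real polynomial is positive on $[0,\infty)$, then its product with $(1+y)^{n_2}$ has nonnegative coefficients for all large $n_2$.* Choose $n_2$ to work for $\tilde P$ and for every $K_i$. Then
$$P^*=(1+y)^{n_2}P=\sum_i\big((1+y)^{n_2}K_i\big)P_i$$
belongs to $\mathcal P$. The partial sums of its coefficients are the coefficients of the power series
$$\frac{P^*}{1-y}=\frac{(1+y)^{n_2}\tilde P}{1-y}+y^{n_1}(1+y)^{n_2}.$$
Each of them is at least $\tilde P(0)>0$. □

## 5 Congestion is no refuge

We now read $c_e$ as a capacity and let the cost be $\max_e\sum_i|f_i[e]|/c_e$. A source may have many optimal flows, so the naïve algorithm needs a rule for breaking ties. Under any rule the ratio is at most $k$, since each $f_i$ alone has congestion at most $\mathrm{OPT}$.

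**Theorem 5.1.**

*(a) For every $k$ there is an instance with $k+1$ nodes and integer capacities at most $4^k$ on which every tie-breaking rule has ratio at least $3k/10$.*

*(b) Suppose that each source uses a limit point, as $p\to\infty$, of its $\ell_p$-optimal flows. Then the worst-case ratio on simple $n$-node graphs with unit capacities is $n^{\Omega(1)}$.*

*Proof.* (a) Take a path on the sources $1,\dots,k$, and give the edge $\{i,i+1\}$ capacity $2\cdot4^i$. Join each $i$ to $t$ with capacity $4^i$, and let $D_i=4^i$. The direct edges show that $\mathrm{OPT}\le1$.

The cut around $\{1,\dots,i\}$ has capacity $C_i\le\frac{10}3\cdot4^i$. Source $i$ can send $C_i$ units within the capacities. It saturates the edges $\{j,t\}$ for $j\le i$, which puts $\sum_{j'\le j}4^{j'}\le2\cdot4^j$ units on the path edge $\{j,j+1\}$ for each $j<i$. If $i<k$, it also sends $2\cdot4^i$ units to $t$ through $i+1$.

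Hence the optimal congestion for source $i$ alone is exactly $D_i/C_i\ge3/10$. Any flow that achieves it has this congestion on every edge of the cut. The edge $\{1,t\}$ lies in all $k$ cuts, so its total congestion is at least $3k/10$.

(b) Take a complete binary tree of height $H$, and regard $t$ as the parent of its root. The edge from a node of height $\ell$ to its parent has capacity $2^{-\ell}$. Each leaf has demand $2$ and an additional edge of capacity $1$ to $t$. Thus $\mathrm{OPT}\le2$.

For finite $p$, use the capacities as conductances, and put $a=(3/5)^{p-1}$. Given a leaf $i$, let $g=a^\ell$ on its ancestor of height $\ell\geq 0$, and $g=0$ elsewhere. An ancestor of height $\ell\ge1$ receives the current $2^{1-\ell}(3/5)^{\ell-1}(1-a)^{q-1}$ and sends out at most
$$(2^{1-\ell}+2^{-\ell})(3/5)^\ell=\tfrac9{10}\cdot2^{1-\ell}(3/5)^{\ell-1}.$$
For large $p$ we therefore have $\mathcal Lg\le0$ away from $i$, while $\mathcal Lg(i)\le2$. By Fact 2.3, source $i$ causes congestion at least $(3/5)^H$ on the edge from the root to $t$. This persists in the limit, so the total congestion is at least $(6/5)^H$.

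Finally, multiply capacities and demands by $2^H$, and replace edges by parallel two-edge paths as in Section 4. This preserves the ratio and gives a simple graph with unit capacities and $O(4^H)$ nodes. □

## 6 Conclusions

For single-target routing with latencies $r_ex^{p-1}$, we determined the exponent of the naïve algorithm's competitive ratio for every $1<p<\infty$. The logarithmic guarantee of [13] turns out to be special to Ohm's law. For every other such $p$, flows that are individually optimal can together be polynomially worse than the coordinated oblivious schemes of [8, 10].

The multi-commodity exponent remains open, and it can be larger. On a unit $n$-cycle with a unit demand across every edge, each commodity sends a fraction $\Theta(n^{-1/(p-1)})$ the long way round. For $p=4$ this gives ratio $\Omega(n^{8/3})$, whereas $\gamma_4=1$. Does the multi-commodity exponent tend to $0$ as $p\to2$?

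We have also not determined the $n^{o(1)}$ factor in the Main Theorem. Finally, Theorem 5.1 leaves one weak form of the congestion conjecture open: when capacities are polynomially bounded, is there some coordinated choice of maximum flows whose ratio is $O(\log n)$?

## References

[1] K. Ball, E. A. Carlen, and E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math., 115 (1994).

[2] A. Bhaskara and A. Vijayaraghavan, *Approximating matrix p-norms*, in Proceedings of SODA, 2011.

[3] K. K. Brustad, *Superposition of p-superharmonic functions*, arXiv:1705.08203, 2017.

[4] R. Chiclana, *The numerical index of two-dimensional real $\ell_p$ spaces*, arXiv:2606.01675, 2026.

[5] J. A. Clarkson, *Uniformly convex spaces*, Trans. Amer. Math. Soc., 40 (1936).

[6] M. G. Crandall and J. Zhang, *Another way to say harmonic*, Trans. Amer. Math. Soc., 355 (2003).

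[7] M. Einsiedler, R. Mouat, and S. Tuncel, *When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element?*, Monatsh. Math., 140 (2003).

[8] M. Englert and H. Räcke, *Oblivious routing for the $L_p$-norm*, in Proceedings of FOCS, 2009.

[9] C. Florescu, R. Kyng, M. Probst Gutenberg, and S. Sachdeva, *Optimal electrical oblivious routing on expanders*, arXiv:2406.07252, 2024.

[10] G. Goranci, M. Henzinger, H. Räcke, and A. R. Sricharan, *Single electrical routing is an optimal oblivious routing*, arXiv:2612.36280, 2026.

[11] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, preprint on the localization of electrical flows, 2026; stated as Lemma 3 in [10].

[12] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[13] P. Harsha, T. P. Hayes, H. Narayanan, H. Räcke, and J. Radhakrishnan, *Minimizing average latency in oblivious routing*, in Proceedings of SODA, 2008.

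[14] J. Kelner and P. Maymounkov, *Electric routing and concurrent flow cutting*, Theoret. Comput. Sci., 412 (2011).

[15] G. Lawler and H. Narayanan, *Mixing times and $\ell_p$ bounds for oblivious routing*, in Proceedings of ANALCO, 2009.

[16] J. G. Llorente, J. J. Manfredi, and J.-M. Wu, *p-harmonic measure is not additive on null sets*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), 4 (2005).

[17] M. Martín and J. Merí, *A note on the numerical index of the $L_p$ space of dimension two*, Linear Multilinear Algebra, 57 (2009).

[18] H. Räcke, *Optimal hierarchical decompositions for congestion minimization in networks*, in Proceedings of STOC, 2008.

[19] A. Schild, S. Rao, and N. Srivastava, *Localization of electrical flows*, in Proceedings of SODA, 2018.

[20] T. H. Wolff, *Gap series constructions for the p-Laplacian*, J. Anal. Math., 102 (2007).
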